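# Distance Metric Learning without Projections: Near-Tight Global Rates for Noisy Factored SGD on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) for distance metric learning (DML) spends most of its time projecting onto the positive semi-definite (PSD) cone. Writing the metric as $M=WW^\top$ and updating $W$ removes every projection, but gives up convexity. We determine the cost of this exchange up to logarithmic factors.

We consider convex losses that are smooth in the trace norm and have bounded gradient noise. The algorithm is mini-batch SGD on a factor with $\tilde O(1/\varepsilon)$ columns, with a tiny Gaussian perturbation and a weight decay that acts only above a trace budget. From any start within the budget, it comes within $\varepsilon$ of the best metric within the budget after $\tilde O(\varepsilon^{-2})$ updates and $\tilde O(\varepsilon^{-4})$ samples. The dimension enters these counts only through logarithms.

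We also show that both exponents are optimal for this iteration, in the worst case over such losses and starting points. The lower bounds assume step sizes within the usual smoothness limit and inverse-polynomial perturbations. The sample bound also assumes a constant step size and batch size.

## 1 Introduction

DML looks for a PSD matrix $M$ under which similar points are close and dissimilar points are far apart. The supervision usually consists of triplets, each stating that one point should be nearer to a second than to a third [21]. The resulting problem is convex in $M$.

The expensive part is keeping $M$ positive semi-definite, which costs projected SGD one eigendecomposition per update. Qian, Jin, Yi, Zhang and Zhu [18] asked how far the number of projections can be reduced without losing accuracy. They reduced it by mini-batches and by adaptive sampling.

The number drops to zero if SGD is run on a factor $W\in\mathbb R^{d\times m}$. A triplet then costs $O(dm)$ operations. However, the objective is non-convex in $W$, and the sharp analyses we know need a warm start, restricted strong convexity or a special data model. General triplet data provide none of these.

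This paper gives upper and lower bounds for the factored method that match up to logarithms, over convex losses that are smooth in the trace norm.

| Method | Eigendecompositions | Updates | Samples |
|---|---|---|---|
| Mini-batch mirror descent on $M$ [10] | one per update | $\tilde O(\varepsilon^{-1})$ | $\tilde O(\varepsilon^{-2})$ |
| Factored, by general saddle-point theory with a Lipschitz Hessian [12, 14] | none | $\tilde O(\varepsilon^{-4})$ with exact gradients | $\tilde O(\varepsilon^{-7})$ |
| Factored, this paper | none | $\tilde\Theta(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-4})$ |

So in the worst case, updating a factor squares the complexity of mirror descent. The upper bound covers the smooth triplet loss of [18] on any bounded data. The lower bounds use general convex losses and a chosen starting point, with restrictions on step size and perturbation that are stated in Theorem 2.

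Section 2 discusses earlier work. Section 3 presents the algorithm and the theorems, and Section 4 concludes. The proofs are in the appendix.

## 2 Related Work

Besides [18], the number of projections has been reduced by postponing them [17] and by smoothing [19]. Frank–Wolfe methods replace them with eigenvector computations and find solutions of rank $O(1/\varepsilon)$ [13]. On the PSD cone, all of these still call a spectral routine.

Optimizing a factor goes back to Burer and Monteiro [4], and rank-deficient local minima of the factored problem are global [15]. Rates are known near a solution [3], for special sampling models [9], and under restricted strong convexity [22]. Recent work treats local error bounds [11], matrix sensing [6], and two-factor linear networks, which have no PSD constraint [23]. For general convex losses, Chizat and Bach [7] show that the infinite-width flow can converge only to a global minimum. Their argument gives no running time [2].

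Perturbed gradient descent [14] and SGD [12] reach gradient norm $\epsilon$ and curvature $-\sqrt\epsilon$ with $\tilde O(\epsilon^{-2})$ and $\tilde O(\epsilon^{-3.5})$ gradients, respectively. Certifying excess loss $\varepsilon$ requires $\sqrt\epsilon\approx\varepsilon$, which gives the middle row of the table.

Our proofs borrow several ideas. The upper bound follows the plan of [14]: localize a run that makes no progress, then couple two such runs. Our potential function is related to the Moreau-envelope analysis of [8]. The lower bounds use a chain in the style of [5], the convex extension theorem of [1], and the fact that gradient noise can push SGD along a flat valley [16].

## 3 Factored SGD for DML

We first describe the problem, then give the algorithm with its guarantee, and finally state the lower bounds.

### 3.1 DML with Triplet Constraints

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. Let $\mathcal L(M)=\mathbb E\,\mathcal L_\xi(M)$ be the expected loss over a random sample $\xi$. Let $M_*$ minimize $\mathcal L$ over $\{M\succeq0:\operatorname{tr}M\le R\}$. The *excess loss* of $M$ is $\mathcal L(M)-\mathcal L(M_*)$.

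**Assumption 1.** Each $\mathcal L_\xi$ is convex on the symmetric $d\times d$ matrices, with
$$\|\nabla\mathcal L_\xi(M)-\nabla\mathcal L_\xi(M')\|\le\beta\|M-M'\|_*,\qquad\|\nabla\mathcal L_\xi(0)\|\le\beta R .$$
Moreover, $\|\nabla\mathcal L_\xi(M)-\nabla\mathcal L(M)\|\le\sigma$ whenever $M\succeq0$ and $\operatorname{tr}M\le3R$.

For a triplet $\xi=(\mathbf x_i,\mathbf x_j,\mathbf x_k)$, the loss of [18] is $\mathcal L_\xi(M)=\ell(\langle M,A_\xi\rangle)$, where $\ell(z)=\frac1L\log(1+e^{-L(z-1)})$ and
$$A_\xi=(\mathbf x_i-\mathbf x_k)(\mathbf x_i-\mathbf x_k)^\top-(\mathbf x_i-\mathbf x_j)(\mathbf x_i-\mathbf x_j)^\top .$$
Suppose $\|A_\xi\|\le A$. Since $|\ell'|\le1$ and $0\le\ell''\le L/4$, Assumption 1 holds with $\beta=LA^2/4+A/R$ and $\sigma=2A$.

The following inequality records what is left of convexity after factoring.

**Proposition 1.** *Let $F$ be convex and $\beta$-smooth in the sense above. Let $f(W)=F(WW^\top)$, $G_W=\nabla F(WW^\top)$ and $\Delta_W=\max(0,-\lambda_{\min}(G_W))$. For all $W$ and $V$,*
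$$2\langle G_WW,W-V\rangle\ge f(W)-f(V)-\Delta_W\|W-V\|_F^2+\frac{\|G_W-G_V\|^2}{2\beta}.$$

*Proof.* A smooth convex function satisfies
$$F(M')\ge F(M)+\langle\nabla F(M),M'-M\rangle+\frac{\|\nabla F(M')-\nabla F(M)\|^2}{2\beta}.$$
Substitute $VV^\top-WW^\top=(V-W)W^\top+W(V-W)^\top+(V-W)(V-W)^\top$. ∎

### 3.2 Noisy Mini-batch SGD on a Factor

**Algorithm 1 (Factored SGD).**

1. **Input:** $W_0\in\mathbb R^{d\times m}$ with $\|W_0\|_F^2\le R$, step size $\eta$, batch size $b$, noise level $\vartheta$, and number of updates $T$.
2. For $t=0,\dots,T-1$, draw $b$ fresh samples. Let $\hat g_t$ be the mean of their gradients at $M_t=W_tW_t^\top$, and set
$$W_{t+1}=W_t-\eta\big(\hat g_t+4\beta(\|W_t\|_F^2-R)_+I\big)W_t+P_t. \tag{1}$$
Here $P_t=\vartheta\,\Xi_t$, and $\Xi_t$ has independent standard Gaussian entries.
3. **Return** $M_T$.

For triplets, $\hat g_tW_t$ takes $O(bdm)$ operations, and no $d\times d$ matrix needs to be formed.

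**Theorem 1.** *Let Assumption 1 hold, with $\kappa=\beta R^2/\varepsilon\ge1$ and $\delta\in(0,1)$. Put $\iota=C_1\log(2dm\kappa/\delta)$, where $C_1$ is a large absolute constant. Suppose $m\ge\iota^2\kappa$ or $m>d$, and take*
$$\eta=\frac1{\iota\beta R},\qquad b=1+\Big\lfloor\frac{8\iota^7\sigma^2R^2}{\varepsilon^2}\Big\rfloor,\qquad\vartheta=\sqrt R\,e^{-\iota/5},\qquad T=\lceil\iota^7\kappa^2\rceil .$$
*For every admissible $W_0$, with probability at least $1-\delta$,*
$$\mathcal L(M_T)\le\mathcal L(M_*)+2\varepsilon\qquad\text{and}\qquad\operatorname{tr}M_T\le3R .$$

**Remark 1.** The algorithm uses $\tilde O(\kappa^2(1+\sigma^2R^2/\varepsilon^2))$ samples. The gain over general saddle-point theory comes from the last term of Proposition 1. While the loss stalls near a saddle of curvature $-\varepsilon$, the factor may move by about $\sqrt\varepsilon$. Smoothness alone would let $\nabla\mathcal L$ change by as much, which could erase the negative eigenvalue. Convexity keeps the average change below $\varepsilon$.

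### 3.3 Matching Lower Bounds

We now run (1) with step sizes $\eta_t\le1/(\beta R)$ and any width $m\ge3$. The perturbations may be arbitrary and may depend on the past, subject to
$$\|P_t\|_F\le\eta_t\beta R^{3/2}\kappa^{-10}. \tag{2}$$
The perturbations of Theorem 1 satisfy (2) with high probability. We say that the run *fails up to $t$* if every convex combination of $M_0,\dots,M_t$ has excess loss greater than $\varepsilon$.

**Theorem 2.** *There are absolute constants $c,C,\kappa_0>0$ such that the following holds whenever $\kappa=\beta R^2/\varepsilon\ge\kappa_0$ and $\sigma\le\beta R$. Each instance below consists of losses satisfying Assumption 1 and an admissible $W_0$.*

*(a) There is an instance with exact gradients, in dimension $O(\kappa)$, on which the run fails up to $t$ whenever $\beta R\sum_{u<t}\eta_u\le c\kappa^2$.*

*(b) Suppose $\eta_t=\eta$ is constant and $\eta\beta R\cdot\sigma^2R^2/(b\varepsilon^2)\ge\log^C\kappa$. There is an instance in dimension 8 on which the run fails up to $\lfloor\kappa^4\rfloor$, with probability at least $1-1/\kappa$.*

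**Corollary 1.** *In this setting, the worst-case number of updates is $\Omega(\kappa^2)$. For any constant step size and batch size, the worst-case number of samples is $\tilde\Omega(\kappa^2(1+\sigma^2R^2/\varepsilon^2))$.*

*Proof.* The first claim is (a). If the condition in (b) holds, the second follows from $\sigma R/\varepsilon\le\kappa$. Otherwise $b/(\eta\beta R)\ge\max\{1,\sigma^2R^2/(\varepsilon^2\log^C\kappa)\}$, and (a) requires $c\kappa^2b/(\eta\beta R)$ samples. ∎

**Remark 2.** The weight decay is never active on these instances, so the bounds also hold without it. In both instances the gradient has a negative eigenvalue at every step. The iterates cannot exploit it because successive gradients do not commute: their product rotates each growing direction into a shrinking one. In (a), descent along a long valley drives this rotation. In (b), the sampling noise drives it.

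## 4 Conclusion

Noisy SGD on a thin factor solves the smooth triplet problem on arbitrary bounded data with no eigendecomposition. Over the class of Assumption 1, its update and sample counts are now known up to logarithms, under the restrictions of Section 3.3.

We have not shown that the triplet loss itself attains the lower bounds, or that larger steps or perturbations cannot help. Theorem 1 also does not cover the adaptive sampling rule of [18], because our coupling needs smooth sample losses. These questions remain open.

## Appendix

The two proofs are independent and reuse some letters. The constants $c$, $C$ and those in $O(\cdot)$ are absolute, and they do not depend on $C_1$.

## A Proof of Theorem 1

### A.1 One-step bounds

Rescale so that $\beta=R=1$. Then $\varepsilon=1/\kappa$ and $\eta=1/\iota$, and $\iota$ exceeds any required constant.

Let $F(M)=\mathcal L(M)+2(\operatorname{tr}M-1)_+^2$. This function and its mini-batch versions are convex and 5-smooth. Write
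$$f_t=F(M_t),\quad G_t=\nabla F(M_t),\quad\Delta_t=\max(0,-\lambda_{\min}(G_t)),\quad g_t=f_t-\mathcal L(M_*).$$
Let $\hat G_t=G_t+N_t$ be the mini-batch gradient of $F$, so that $W_{t+1}=W_t-\eta\hat G_tW_t+P_t$.

Put $\nu=\varepsilon/\iota^3$. As long as $\operatorname{tr}M_t\le3$, each of the following bounds fails with probability at most $2de^{-\iota}$:
$$\|N_t\|\le\nu,\qquad\|P_t\|_F\le\eta\nu^3, \tag{3}$$
$$\sum_{u=s}^{t-1}\langle N_u,Y_u\rangle\le a\sum_{u=s}^{t-1}\|Y_u\|_*^2+\frac{\nu^2}a\quad\text{for all }t. \tag{4}$$
In (4), $Y_u$ is any predictable sequence, and $a>0$ is fixed at time $s$.

The first bound is the matrix Hoeffding inequality [20], which gives $\Pr(\|N_t\|>\nu)\le2d\exp(-b\nu^2/8\sigma^2)$. The second is Gaussian concentration. The third is Ville's inequality, applied with $\mathbb E\,e^{\theta\langle N_u,Y_u\rangle}\le e^{\theta^2\sigma^2\|Y_u\|_*^2/2b}$ and $\theta=2ab/\sigma^2$.

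Assume (3). If $\operatorname{tr}M_t\in[2,3]$, then $I\preceq\hat G_t\preceq12I$ and the trace does not increase. If $\operatorname{tr}M_t\le2$, then $\|W_{t+1}\|_F\le(1+3\eta)\sqrt2+\eta\le\sqrt3$. Hence $\operatorname{tr}M_t\le3$ and $\|G_t\|,\|\hat G_t\|\le12$ throughout. Convexity and smoothness then give
$$g_t\le\langle G_t,M_t\rangle+\Delta_t\le48,\qquad f_{t+1}\le f_t-\eta\|G_tW_t\|_F^2+C\eta\nu^2. \tag{5}$$

Let $E_t=3\eta^2\|G_tW_t\|_F^2+C\eta\nu^2$, which bounds $\|W_{t+1}-W_t\|_F^2$. By Proposition 1, for $u\le t$,
$$\begin{aligned}\|W_{t+1}-W_u\|_F^2\le{}&(1+\eta\Delta_t)\|W_t-W_u\|_F^2-\eta(f_t-f_u)-\tfrac\eta{10}\|G_t-G_u\|^2\\&-2\eta\langle N_tW_t,W_t-W_u\rangle+E_t.\end{aligned} \tag{6}$$

### A.2 A window without progress

Fix a time $s$ with $g_s>\varepsilon$, and renumber it as $0$. Set
$$\lambda=\max(\Delta_0,g_0/4),\qquad n=\lceil\iota/(\lambda\eta)\rceil,\qquad\tau=n\eta,\qquad\zeta=\lambda^2/\iota^4 .$$
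Then $\varepsilon/4\le\lambda\le12$, $\ \iota/\lambda\le\tau\le2\iota/\lambda$, and $\nu^2\le16\zeta/\iota^2$.

Call the run *stuck at $s$* if all of the following hold:

- $\operatorname{tr}M_0\le3$, and $f_t\ge f_0-\zeta$ for $0\le t\le n$;
- (3) holds throughout this window;
- (4) holds for the two sequences used in the next proof.

For a stuck run, (5) gives
$$\sum_{u<t}E_u\le3\eta\zeta+C\tau\nu^2\qquad(t\le n). \tag{7}$$
Write $j_t=\|G_t-G_0\|$ and $J_t=\sum_{u<t}\eta j_u$. Note that $\Delta_t\le\lambda+j_t$.

**Lemma 1.** *A stuck run satisfies $\|W_t-W_0\|_F^2\le r^2:=C\iota\zeta/\lambda$ for all $t\le n$. It also satisfies $J_n\le C/\sqrt\iota$ and $\Delta_0=\lambda$.*

*Proof.* Consider first any $t\le n$ with $J_t\le1$.

*The factor stays close.* Let $\alpha=4\lambda$ and $w=\alpha\eta/(1+\alpha\eta)$. Define probability weights on past times by $p_0=\mathbf 1_{\{0\}}$ and $p_{t+1}=(1-w)p_t+w\mathbf 1_{\{t\}}$. Put
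$$\bar W_t=\sum_up_t(u)W_u,\qquad D_t=\sum_up_t(u)\|W_t-W_u\|_F^2,\qquad\Psi_t=\sum_up_t(u)f_u+\alpha D_t .$$
Then $\|W_t-\bar W_t\|_F^2\le D_t$.

Average (6) over $u\sim p_t$. The terms in $f_t-f_u$ cancel because $(1-w)\alpha\eta=w$, and we obtain
$$\Psi_{t+1}\le\Psi_t-w(3\lambda-j_t)D_t-2w\langle N_tW_t,W_t-\bar W_t\rangle+\alpha E_t .$$
By (4) with $a=\lambda/(12w)$, the noise terms sum to at most $w\lambda\sum_uD_u+C\nu^2$. We also have $\Psi_0=f_0$ and $\Psi_t\ge f_0-\zeta+\alpha D_t$. Using (7) and $w\le\alpha\eta$,
$$\alpha D_t+2w\lambda\sum_{u<t}D_u\le4\zeta+\sum_{u<t}\eta j_u\cdot\alpha D_u .$$
Since $J_t\le1$, Grönwall's inequality bounds the left side by $C\zeta$.

Now $\bar W_{u+1}-\bar W_u=w(W_u-\bar W_u)$ and $nw\le C\iota$. Therefore
$$\|\bar W_t-W_0\|_F^2\le nw^2\sum_{u<t}D_u\le C\iota\zeta/\lambda .$$
Together with $D_t\le C\zeta/\lambda$, this gives $\|W_t-W_0\|_F\le r$.

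*The gradient stays close.* Sum (6) with $u=0$, and apply (4) with $a=\lambda/\eta$:
$$\frac1{10}\sum_{u<t}\eta j_u^2\le\tau\zeta+(13\lambda\tau+J_t)r^2+\frac{\eta\nu^2}\lambda+\sum_{u<t}E_u\le C\iota r^2 .$$
By Cauchy–Schwarz, $J_t^2\le C\tau\iota r^2\le C/\iota$. Since $J_{t+1}\le J_t+24\eta$, the condition $J_t\le1$ propagates to all $t\le n$.

*The eigenvalue is negative.* We have
$$\|W_{t+1}\|_F^2\le\|W_t\|_F^2-2\eta\langle G_t,M_t\rangle+6\eta\nu+E_t ,$$
so the mean of $\langle G_t,M_t\rangle$ over the window is at most $C/\tau$. Averaging the first inequality of (5) gives $g_0-\zeta\le C/\tau+\lambda+J_n/\tau\le2\lambda$. Thus $g_0\le3\lambda$, which forces $\lambda=\Delta_0$. ∎

**Lemma 2.** *The probability that the run is stuck at a given time is at most $e^{-\iota/4}$.*

*Proof.* Condition on the past. By Lemma 1 we may assume $G_0v=-\lambda v$ for a unit vector $v$. The assumption on $m$ provides a unit vector $q\in\mathbb R^m$ with $\|W_0q\|^2\le3\varepsilon/\iota^2$.

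Condition further on all samples and all Gaussian variables except the scalar $v^\top\Xi_0q$. Suppose that two values of this scalar give stuck runs $W_t$ and $W_t'$. Define
$$Z_t=W_t-W_t',\qquad\tilde W_t=\tfrac12(W_t+W_t'),\qquad\Gamma_t=\hat G_t-\hat G_t',\qquad\tilde G_t=\tfrac12(\hat G_t+\hat G_t').$$
With $y_t=v^\top Z_tq$, we have $Z_1=y_1vq^\top$. For $t\ge1$,
$$Z_{t+1}=(I-\eta\tilde G_t)Z_t-\eta\Gamma_t\tilde W_t .$$
Let $e_t=\|\tilde G_t-G_0\|$. Lemma 1 and (3) give
$$\sum_{t<n}\eta e_t\le C/\sqrt\iota,\qquad\tau\|\tilde W_tq\|^2\le C/\iota. \tag{8}$$

The two runs use the same convex 5-smooth mini-batch loss, so
$$2\langle Z_t,\Gamma_t\tilde W_t\rangle=\langle\Gamma_t,M_t-M_t'\rangle\ge\|\Gamma_t\|^2/5 .$$
Consequently,
$$\|Z_{t+1}\|_F^2\le\langle Z_t,(I-2\eta\tilde G_t+2\eta^2\tilde G_t^2)Z_t\rangle-\tfrac\eta{10}\|\Gamma_t\|^2\le e^{2\eta(\lambda+e_t)}\|Z_t\|_F^2-\tfrac\eta{10}\|\Gamma_t\|^2 .$$
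Put $\gamma=1+\eta\lambda$. Since $e^{\eta\lambda}\le\gamma e^{\eta^2\lambda^2}$ and $n\eta^2\lambda^2\le C$, it follows that
$$\|Z_t\|_F\le C\gamma^{t-1}|y_1|,\qquad\sum_{1\le t<n}\eta\gamma^{-2t}\|\Gamma_t\|^2\le Cy_1^2. \tag{9}$$

Next,
$$y_{t+1}=\gamma y_t-\eta v^\top(\tilde G_t-G_0)Z_tq-\eta v^\top\Gamma_t\tilde W_tq .$$
Divide by $\gamma^t$ and sum. By (8), (9) and Cauchy–Schwarz,
$$|\gamma^{1-n}y_n-y_1|\le C|y_1|/\sqrt\iota\le|y_1|/2 .$$
As $|y_n|\le4$, we get $|y_1|\le8\gamma^{1-n}\le Ce^{-\iota/2}$.

So the values of the standard Gaussian $v^\top\Xi_0q$ that lead to a stuck run lie in an interval of length $Ce^{-\iota/2}/\vartheta\le e^{-\iota/4}$. ∎

### A.3 Counting the windows

Imagine running the algorithm for $2T$ steps. By a union bound, with probability at least $1-\delta$, all the required instances of (3) and (4) hold and the run is stuck at no time $s\le T$. On this event, whenever $g_s>\varepsilon$, the loss falls by at least $\zeta$ within $n$ steps.

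Define checkpoints starting from $0$. If $g_s>\varepsilon$, the next checkpoint is the time of this fall. Otherwise it is $s+1$.

Before the first checkpoint with $g_s\le\varepsilon$, the values $g_s$ decrease, and $n/\zeta\le C\iota^6/g_s^3$. So the checkpoints with $g_s\in(2^k\varepsilon,2^{k+1}\varepsilon]$ account for at most
$$C\iota^6(2^k\varepsilon)^{-2}+C\iota^2/\varepsilon$$
steps, where the second term covers the last of them. Summing over $k$, a checkpoint with $g_s\le\varepsilon$ occurs within $C\iota^6\kappa^2\le T$ steps.

By (5), every later checkpoint has $g_s\le\varepsilon+C\eta\nu^2$. Between checkpoints the loss rises by at most $C\tau\nu^2\le\varepsilon/2$. Hence $\mathcal L(M_T)-\mathcal L(M_*)\le g_T\le2\varepsilon$. ∎

## B Proof of Theorem 2

### B.1 A periodic loop

**Lemma 3.** *There are a constant $a\in(0,1)$ and smooth $2\pi$-periodic symmetric $2\times2$ matrices $Q(s)\succ0$ and $B(s)$ such that*
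$$Q'=QB+BQ,\qquad B_{11}\equiv2a .$$
*For $H=B-aI$ we have $H_{11}\equiv a>0$. Nevertheless, the propagator of $V'=H(s)V$ over any interval of length $\tau$ has norm at most $Ce^{-a\tau}$.*

*Proof.* Let $p=(3-\sin s-\cos s)^{1/2}$, $q=(2+\cos s)^{1/2}$, and
$$Q^0=\begin{pmatrix}p&q\\q&(1+q^2)/p\end{pmatrix}.$$
Let $B^0$ be the symmetric solution of $(Q^0)'=Q^0B^0+B^0Q^0$. Since $\det Q^0=1$, we have $\operatorname{tr}B^0=0$. The $(1,2)$ and $(1,1)$ entries of the equation then give
$$B^0_{11}=\frac{p'}{2p}-\frac{qq'}{1+p^2+q^2}=\frac{p'}{2p}+\frac{\sin s}{2(6-\sin s)} .$$
Its mean is positive, because $x/(6-x)$ is strictly convex on $[-1,1]$. Call this mean $2a$.

Set $B=B^0+(2a-B^0_{11})I$ and $Q=\exp\big(2\int_0^s(2a-B^0_{11})\big)Q^0$. The propagator $U$ of $B$ from $s_0$ to $s$ satisfies $UQ(s_0)U^\top=Q(s)$, so it is bounded. The propagator of $H$ is $e^{-a(s-s_0)}U$. ∎

Fix an absolute constant $\tau_0$ with $Ce^{-a\tau_0}\le1/4$.

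### B.2 The loss

**Parameters.** In case (a), let $h$ be the reciprocal of a large absolute integer, and let $\chi=1$. In case (b), let $h=\lceil\log\kappa\rceil^{-3}$ and $\chi=0$.

Rescaling $M$ and the loss changes none of $\kappa$, $\eta\beta R$, $\sigma R/\varepsilon$ and $\|P_t\|_F/\sqrt R$. We may therefore assume
$$\beta=h^{-10},\qquad R=5\mu,\qquad\varepsilon=a\mu/5,$$
where $\mu$ is determined by $\kappa$. For $\kappa\ge\kappa_0$ we have $\mu\ge h^{-20}$. The hypotheses become $\eta_t\mu\le h^{10}$ and $\|P_t\|_F\le\eta_t\kappa^{-8}$. Put $k=\lfloor h^3\mu\rfloor$ and $K=h^{-3}$.

**The valley.** We use a unit-speed curve $\gamma$ in $\mathbb R^p$. In case (b), it is the unit circle and $p=2$.

In case (a), $p=k$. Fix a smooth function $\phi$ that rises from 0 to 1, with $\phi'>0$ exactly on $(-1,1)$. Let $\gamma$ be the curve $(\phi(u-j))_{j\le k}$, $1\le u\le k$, parametrized by arc length. Its length is $\Theta(k)$, and $\|\gamma\|^2\le k$.

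Over a parameter interval of length $l$, at most $l+3$ coordinates change, and their sum increases by at least $cl$. Hence
$$\|\gamma(s)-\gamma(s')\|^2\ge c\min(|s-s'|^2,|s-s'|). \tag{10}$$
We use only the part of this curve that is at least 1 from its ends.

In both cases, there is a tube of constant radius on which the nearest-point parameter $s(\omega)$ and the squared distance $\rho(\omega)^2$ are smooth, with bounded derivatives. On this tube,
$$\langle\nabla s,\nabla\rho^2\rangle=0,\qquad\|\nabla s\|=1+O(\rho),\qquad\nabla^2\rho^2\succeq-C\rho I .$$

**Coordinates.** Split $\mathbb R^d=(\mathbb R\oplus\mathbb R^p\oplus\mathbb R^p)\oplus\mathbb R^3$, and index the first coordinate by 0. From a symmetric matrix $M$ we read off:

- $\Omega=(\omega_1,\omega_2)\in\mathbb R^{p\times2}$, where $\sqrt\mu\,\omega_i$ is the part of column 0 in the $i$-th copy of $\mathbb R^p$;
- the $2\times2$ matrix $Z$ formed by the traces of the four $p\times p$ blocks;
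- the last $3\times3$ diagonal block $X$, and $\zeta=(X_{12},X_{13})$;
- $X^\flat$, which is $X-\mu I$ with the entries of $\zeta$ and their transposes set to zero.

The linear map $M\mapsto(M_{00},\sqrt\mu\,\Omega,Z,X)$ has norm $O(1)$ from the trace norm to the Euclidean norm.

Write $z=Z-\Omega^\top\Omega$, $s=s(\omega_1)$ and $\rho=\rho(\omega_1)$. On the set
$$\mathcal U=\{\rho\le h^4,\ \|\omega_2\|\le h^4,\ \|z\|_F\le h^4,\ \|\zeta\|^2\le\sqrt h\},$$
define
$$\Phi=\tfrac12\rho^2-2\chi hs+\tfrac12\zeta^\top Q(-s)\zeta+\tfrac K2\big(\|\omega_2\|^2+\|z\|_F^2\big)-\langle H(s/h),z\rangle .$$
This is well defined on the circle because $1/h$ is an integer.

Let $\tilde\Phi$ be the same expression, viewed as a function of $(\Omega,z,\zeta)$. Put $J=H(s/h)-Kz$, so that $J=H(s/h)+O(h)$ on $\mathcal U$. The gradient of $\Phi$ in the variables $(\sqrt\mu\,\Omega,Z,\zeta)$ is
$$\Big(\mu^{-1/2}\big(\nabla_\Omega\tilde\Phi+2\Omega J\big),\ -J,\ Q(-s)\zeta\Big), \tag{11}$$
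which is $O(1)$ on $\mathcal U$.

**Lemma 4.** *In the variables $(\sqrt\mu\,\Omega,Z,\zeta)$, the values and gradients of $\Phi$ on $\mathcal U$ extend to a convex function with an $O(K^2)$-Lipschitz gradient. The extension has value $-a\mu/2$ and gradient zero at $(0,\operatorname{diag}(\mu,0),0)$. It is at least $-a\mu/4$ on the convex hull of $\mathcal U$.*

*Proof.* We use [1, Theorem 1.3]. It states that prescribed values $f$ and gradients $G$ on any subset of a Hilbert space extend to a convex function with a $\Lambda$-Lipschitz gradient, provided that all pairs satisfy
$$D(x',x):=f(x')-f(x)-\langle G(x),x'-x\rangle\ge\frac{\|G(x')-G(x)\|^2}{2\Lambda}.$$

Take two points of $\mathcal U$, and let $\delta$ denote the difference of a quantity between them. Since $z$ is quadratic in $\Omega$,
$$D_\Phi=D_{\tilde\Phi}+\langle J,\delta\Omega^\top\delta\Omega\rangle\ge D_{\tilde\Phi}+\tfrac a2\|\delta\omega_1\|^2-C\|\delta\omega_2\|^2 .$$
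We bound the contribution of each term of $\tilde\Phi$ from below.

- The term $\frac12\rho^2$ contributes at least $-Ch\|\delta\omega_1\|^2$. Use the Hessian bound if $\|\delta\omega_1\|\le h$, and $\rho\le h^4$ otherwise.
- The term $-2\chi hs$ contributes at least $-Ch\|\delta\omega_1\|^2$. Use Taylor's theorem for pairs closer than a small constant, and (10) for the rest.
- The $\zeta$ term contributes at least $c\|\delta\zeta\|^2-C\sqrt h\,\|\delta\omega_1\|^2$.
- The term $-\langle H,z\rangle$ contributes at least $-Ch^{-1}\|\delta\omega_1\|\|\delta z\|_F-Ch^2\|\delta\omega_1\|^2$.
- The quadratic term contributes exactly $\frac K2(\|\delta\omega_2\|^2+\|\delta z\|_F^2)$.

The third and fourth bounds use Taylor's theorem for near pairs and the boundedness of $Q$ and $H$ for far pairs. Adding up, we get $D_\Phi\ge cN^2$, where $N^2=\|\delta\Omega\|_F^2+\|\delta z\|_F^2+\|\delta\zeta\|^2$. Since $\|\Omega\|_F\le\sqrt\mu$, the gradients (11) differ by $O(KN)$. So the condition holds on $\mathcal U$ with $\Lambda=O(K^2)$.

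On $\mathcal U$ we have $\Phi=O(k)$. Evaluate any tangent plane from $\mathcal U$ at a point $(\Omega',Z',\zeta')$ with $\|\Omega'\|_F^2=O(k)$ and $\|\zeta'\|\le1$. The result is $-\langle J,Z'\rangle+O(k)$.

At the extra point this equals $-(a+O(h))\mu$. Hence both inequalities involving that point hold, each with a margin of order $\mu$. On the convex hull of $\mathcal U$ we have $Z'=O(k)$, so the extension is at least $-O(k)\ge-a\mu/4$ there. ∎

**The instance.** Using this extension, define
$$\mathcal L(M)=\Phi+\tfrac12(M_{00}-\mu)^2+\tfrac12\|X^\flat\|_F^2,\qquad\mathcal L_\xi=\mathcal L+\xi\sigma_0\zeta_1,$$
where $\xi$ is a uniformly random sign.

In case (a), take $\sigma_0=0$. In case (b), put $\theta=\eta\mu$ and choose $\sigma_0$ so that
$$\theta\sigma_0^2/b=D_0:=2h/a .$$
The hypothesis of (b), with its exponent large enough, gives $\sigma_0\le h^{14}\sigma\le h^3\mu$.

Consider the diagonal matrix with entry $\mu$ in coordinate 0, in one coordinate of the first $\mathbb R^p$, and in the last three coordinates. It has trace $R$, loss $-a\mu/2$ and gradient zero. Since $\mathcal L$ is $O(h^{-6})$-smooth, Assumption 1 follows. By Lemma 4, the run fails as long as its iterates stay in $\mathcal U$.

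### B.3 The trajectory

All gradients are block diagonal for the splitting $\mathbb R^{1+2p}\oplus\mathbb R^3$. Write the first $1+2p$ rows of $W$ as $[x,Y]$, where $x=(x_0,\hat x)$ is the first column and $\hat x=(\hat x_1,\hat x_2)\in\mathbb R^{p\times2}$.

Start from $x_0=\sqrt\mu$, $\hat x=(\gamma(2),0)$, $Y=0$ and $X=\mu I$. We show by induction that
$$|x_0^2-\mu|\le C'h^3,\quad\rho(\hat x_1)+\|\hat x_2\|\le h^5,\quad\|\zeta\|^2\le\sqrt h,\quad\|X^\flat\|_F\le1,\quad\|Y\|_F\le1/\mu, \tag{12}$$
for a large absolute constant $C'$. In case (a), the induction runs while $\sum_t\eta_t\le ck/h$. In case (b), it runs for $\lfloor\kappa^4\rfloor$ steps.

Under (12), $\Omega=\hat x+O(\mu^{-1/2})$ and $z=O(h^6)$. Hence the iterate lies in $\mathcal U$ and has trace below $R$. A superscript $+$ denotes the next iterate, and we drop the time index.

**Step 1: the first column.** The first block $G$ of the gradient has corner entry $M_{00}-\mu$. The rest of its column 0 is
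$$G_{\cdot0}=(\nabla_\Omega\tilde\Phi+2\Omega J)/(2\sqrt\mu),$$
and its lower right part acts as $\hat x\mapsto-\hat xJ$.

In the update of $\hat x$, the two terms containing $J$ cancel up to $O(\eta\mu^{-1/2})$. Therefore
$$x_0^+=x_0\big(1-\eta(x_0^2-\mu+O(h^3))\big),\qquad\hat x^+=\hat x-\tfrac\eta2\nabla_\Omega\tilde\Phi(\hat x,z,\zeta)+O(\eta h^7).$$
The first recursion preserves the first bound in (12). Because $\nabla s\perp\nabla\rho^2$, the second gives
$$(\rho^2)^+\le(1-\eta)\rho^2+O(\eta\rho h^7+\eta^2),\qquad\hat x_2^+=(1-\eta K/2)\hat x_2+O(\eta h^7).$$
So $\rho$ and $\|\hat x_2\|$ remain $O(h^7)$. From now on write $s=s(\hat x_1)$. The same recursion gives
$$s^+-s=\eta\Big(\chi h+\tfrac14\zeta^\top Q'(-s)\zeta+O(h^2)\Big). \tag{13}$$

**Step 2: the last block.** Let $n_t$ be $\sigma_0$ times the mean of the $b$ signs in the batch, and write $\theta=\eta\mu$ in both cases.

In case (b), $n_t$ is centered and sub-Gaussian, with variance and variance proxy $D_0/\theta$. Apply the sub-Gaussian martingale bound and Bernstein's inequality, with a union bound over time intervals. With probability at least $1-1/\kappa$:

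- (i) $\theta n_t^2=O(h\log\kappa)$ for all $t$.
- (ii) On every interval, $|\sum\theta n_ty_t|\le\alpha\sum\theta y_t^2+O(h\log\kappa)/\alpha$. We need this for the two predictable sequences $y_t$ and the two values of $\alpha$ used below.
- (iii) $\sum\theta(\theta n_t^2-D_0)=O(\sqrt\mu)$ on every interval with $\sum\eta\le\tau_0+1$.

The block $X$ is updated by congruence with $I-\eta\hat G_X$, where $\hat G_X$ is the last block of the batch gradient, and is then perturbed by $P_t$. We have $X=\mu I+O(1)$, $|n_t|\le h^3\mu$ and $\theta n_t^2\le1$. Hence
$$\zeta^+=\zeta-\theta\big(Q(-s)\zeta+n_te_1\big)+O(\theta h^3),\qquad(X^\flat)^+=(1-2\theta)X^\flat+O(\theta h^3).$$
Thus $X^\flat=O(h^3)$. In case (a), $n_t=0$ and so $\zeta=O(h^3)$ as well.

In case (b), let $y_t$ be the first coordinate of $(I-\theta Q)\zeta$. By (i),
$$\|\zeta^+\|^2\le(1-c\theta)\|\zeta\|^2-2\theta n_ty_t+O(\theta h\log\kappa).$$
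Sum this from the last time at which $\|\zeta\|^2$ was below a large multiple of $h\log\kappa$, and use (ii) with $\alpha=c/4$. This gives $\|\zeta\|^2=O(h\log\kappa)\le\sqrt h$.

**Step 3: the speed along the valley.** In case (b), put $\psi=\zeta^\top B(-s)\zeta$. Lemma 3 and $\theta\le h^{10}$ give
$$\psi^+-\psi=-\theta\,\zeta^\top Q'(-s)\zeta-2\theta n_t(B\zeta)_1+2a\theta^2n_t^2+O(\theta h^2).$$
Sum over an interval with $\sum\eta\le\tau_0+1$. Apply (iii), and (ii) with $y_t=(B\zeta)_1$ and $\alpha=\mu^{-1/2}$. After dividing by $\mu$,
$$\sum\eta\,\zeta^\top Q'(-s)\zeta=2aD_0\sum\eta+O(h^2)=4h\sum\eta+O(h^2).$$
Combining this with (13), in both cases and on every such interval,
$$\frac{s_t-s_u}h=\sum_{u\le i<t}\eta_i+O(h). \tag{14}$$
In case (a), this also shows that $s$ stays away from the ends of the curve while $\sum\eta_t\le ck/h$.

**Step 4: the other columns.** Write $Y=xq^\top+\binom0V$, with $q\in\mathbb R^{m-1}$. By (12), $\|q\|\le1$. The column $x$ and the matrix $Y$ are multiplied by the same $I-\eta G$, so
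$$V^+=\Big(I+\eta\,J\otimes I_p+\eta\,\frac{\hat x^+}{x_0^+}\,G_{\cdot0}^\top\Big)V+O(\|P_t\|_F),$$
$$\|q^+-q\|=O\big(\mu^{-1/2}(\eta\|V\|_F+\|P_t\|_F)\big).$$
Here $\hat x^+$ and $G_{\cdot0}$ are read as vectors in $\mathbb R^{2p}$.

Both $\hat x^+/x_0^+$ and $G_{\cdot0}$ have norm $O(h^{3/2})$. So the matrix multiplying $V$ is $I+\eta(H(s/h)\otimes I_p+O(h))$.

Consider the product of these matrices over an interval with $\sum\eta\le\tau_0+1$. By (14), it is within $O(h)$ of the propagator in Lemma 3, tensored with $I_p$. Its norm is therefore $O(1)$, and it is at most $1/2$ once $\sum\eta\ge\tau_0$. It follows that $\|V\|_F=O(\kappa^{-8})$ at all times, and
$$\|Y\|_F=O\Big(\kappa^{-8}\big(1+\textstyle\sum_t\eta_t\big)\Big)=O(\kappa^{-4})<1/\mu .$$

This closes the induction and proves (b). In case (a), the run fails while $\sum_t\eta_t\le ck/h$. There $h$ is an absolute constant, so $k$ and $\beta R$ are both $\Theta(\kappa)$. Thus the run fails while $\beta R\sum_t\eta_t\le c\kappa^2$, in dimension $2k+4=O(\kappa)$. ∎
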